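# Error Mitigation with Quadratically Fewer Circuits: A Batch Sampler and Black-Box Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-probabilistic error mitigation (QEM) consumes two resources: measurement shots and distinct circuits. In the analysis of error-mitigated stochastic gradient descent (SGD) by Jose and Simeone, both carry the overhead $Z^2$, where $Z$ is the $\ell_1$-norm of the quasi-probabilities. This paper shows that the two overheads can be separated. For known Pauli noise, we give an unbiased sampler with unchanged shot noise whose circuit overhead tends to $(\sqrt Z-1)^2$ in the weak-noise limit, in which the number $D$ of gates grows while the expected number of faults stays fixed. We then prove that this constant is optimal, for budgets of $N_c\to\infty$ circuits with $N_c=o(D)$. The lower bound holds for every local Pauli channel on sufficiently many qubits. It covers all black-box protocols that insert Pauli gates and measure the observable, including adaptive and biased ones with unlimited shots. At a fixed error probability $\epsilon\le1/6$ per gate, constant accuracy takes $Z^{1+O(\epsilon)+o(1)}$ circuits in the same model. When one qubit is noiseless, the weak-noise bounds also match for the full gradient, and they match up to an absolute constant for training on a class of well-conditioned losses.

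## I. Introduction

### A. Motivation

A variational quantum eigensolver minimizes the expected value $L(\theta)$ of an observable $H$ over the $D$ parameters of a parameterized quantum circuit (PQC). Gate noise biases the gradient estimates used for this purpose. QEM [2], [3], also called probabilistic error cancellation, removes the bias by inserting random Pauli gates and combining the outcomes with signed weights.

Jose and Simeone [1] showed how the resulting variance governs the convergence of SGD. Their variance bound has two terms. The first is proportional to $Z^2/N_m$, where $N_m$ is the number of shots per expectation value. The second is

$$\frac{Z^2D\|H\|_\infty^2}{N_c},\tag{1}$$

where $N_c$ is the number of sampled circuits. No number of shots reduces (1), and their condition for QEM to speed up training therefore asks for a large $N_c$. This is a practical concern, since loading a new circuit can cost much more than repeating one that is already loaded [4].

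The term (1) is essentially tight for independent sampling (Section V). How far can it be lowered by a different use of the same operations?

### B. Main Contributions

Table I summarizes the answer.

| Scheme | Coefficient of 1/(shots) | Coefficient of 1/(circuits) |
|---|---|---|
| Independent sampling [1], [2], upper bound | $Z^2$ | $Z^2$ |
| Batch sampling, upper bound | $Z^2$ | $(\sqrt Z-1)^2$ |
| Any black-box protocol, lower bound | $Z^2$ | $(\sqrt Z-1)^2$ |

*Table I. Worst-case mean squared error for a unit-norm observable in the weak-noise limit. The last row holds under the conditions of Theorem 4.2, with $o(D)$ circuits for its second entry.*

- We introduce *batch sampling*, which draws a pattern of Pauli insertions and runs it together with all of its sub-patterns. It is unbiased and uses no knowledge of the ideal gates (Theorem 3.1). For Pauli–Lindblad noise, the coefficient $(\sqrt Z-1)^2$ is valid at every noise strength (Corollary 3.1). The saving carries over to SGD (Theorem 3.2).
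- We prove a finite-size lower bound for local Pauli noise on sufficiently many qubits (Theorem 4.1). It applies to black-box loss estimation, gradient estimation and training. It gives the exact constants of Table I (Theorem 4.2), as well as the exponent $1+O(\epsilon)$ of $Z$ at a fixed gate error probability (Theorem 4.3).

### C. Related Works

The variance due to circuit sampling is separated from shot noise in [1], [4], [5]. Several works reduce it. Shyamsundar and Yeong [4] use control variates, Chen [6] allocates shots according to the number of insertions, and Dai and Koczor [7] develop a general stratification method. The last of these is the closest to our work, and it also considers unlimited shots. It reports constant-factor gains, with a worst-case guarantee that remains $Z^2/N_c$. Larger savings are possible for circuits with special structure [8]. We know of no earlier guarantee for arbitrary circuits, in this model and at weak noise, that lowers the power of $Z$ in the circuit count.

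The lower bounds for error mitigation in [9]–[11] count shots or copies of a state, so they do not constrain the circuit count when shots are free. Reference [9] already shows that error cancellation is optimal for local dephasing, as measured by the spread of the estimator. Our shot bound is a complement in that spirit. The circuit bound is the main converse.

Our tools are classical. The batch estimator is a Horvitz–Thompson estimator [12] of product form [13], and its analysis follows the idea of Hoeffding's decomposition [14]. Xiong, Ng and Hanzo [15] studied how independent gate-by-gate Monte Carlo errors in the inverse channel accumulate. The lower bound combines a random stabilizer code with the random-sign method for Monte Carlo integration, due to Bakhvalov (see [16]), and the van Trees inequality [17].

### D. Organization

Section II sets up the model. Section III analyzes batch sampling, and Section IV gives the lower bounds. Section V works out an example, and Section VI concludes. All proofs are in the appendices.

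## II. Problem Formulation

### A. Noisy Parameterized Circuits

We use the model of [1]. The qubits $0,\dots,n-1$ start in $|0\rangle$. Gate $d\in\{1,\dots,D\}$ is the unitary $V_d\exp(-i\theta_dG_d/2)$, where $G_d$ is a Pauli string, possibly the identity, and $V_d$ is an arbitrary fixed unitary. Its channel is $\mathcal U_d$. The loss $L(\theta)$ is the expected value of $H$ at the output of the noiseless circuit, and $L^*$ is its minimum. We normalize $\|H\|_\infty\le1$.

Pauli strings $P_j$ are indexed by the additive group $\mathbb P=\mathbb F_2^{2n}$, with $P_0=I$. We write $\mathcal P_j$ for conjugation by $P_j$, and $|j|$ for the number of qubits on which $P_j$ acts. Single-qubit Pauli operators are $\mathsf X,\mathsf Y,\mathsf Z$. Each gate is followed by the known channel

$$\mathcal E=\sum_j\nu(j)\mathcal P_j,\qquad \nu=(1-\epsilon)\delta_0+\epsilon p.$$

Here $\delta_j$ is the point mass at $j$, $p$ is a distribution on $\mathbb P\setminus\{0\}$, and $0<\epsilon\le1/6$. The expected number of faults is $\lambda=\epsilon D$.

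A *pattern* $s\in\mathbb P^D$ specifies the implementable circuit whose $d$th operation is $\mathcal E\circ\mathcal P_{s_d}\circ\mathcal U_d$. Let $f(s,\theta)$ be the expected value of $H$ at its output. As in [1], one pattern counts as one circuit, even if it is run at several values of $\theta$.

### B. Quasi-Probabilistic Error Mitigation

Let $q$ be the convolution inverse of $\nu$, so that $\mathcal E^{-1}=\sum_jq(j)\mathcal P_j$. For a pattern, put $q(s)=\prod_dq(s_d)$. Then

$$L(\theta)=\sum_sq(s)f(s,\theta).\tag{2}$$

With $q_0=q(0)$ and $b=\sum_{j\neq0}|q(j)|$, define

$$Z=(q_0+b)^D,\qquad Q=q_0^D,\qquad K=\frac ZQ-1,\qquad v=(1+q_0b)^D-1.$$

The estimator of [1] draws patterns independently with probabilities $|q(s)|/Z$.

**Lemma 2.1.** *We have $q_0\ge1$ and*

$$\epsilon\le\frac b{q_0}\le\frac{\epsilon}{1-2\epsilon},\qquad \epsilon\le q_0b\le\frac{\epsilon}{(1-2\epsilon)^2},\qquad \frac{1+\epsilon}{1-\epsilon}\le q_0+b\le\frac1{1-2\epsilon}.$$

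*Proof:* See Appendix A. ∎

Thus $\ln Z=2\lambda(1+O(\epsilon))$, whereas $\ln(1+K)$ and $\ln(1+v)$ are both $\lambda(1+O(\epsilon))$. If $D\to\infty$ with $\lambda$ fixed, then $Z\to e^{2\lambda}$ and $K,v\to e^\lambda-1$.

## III. Batch Sampling

### A. Estimating the Gradient

**Algorithm 1** (inputs: the number $M$ of batches and the number $S$ of shots per circuit).

1. Draw $y\in\mathbb P^D$ with independent coordinates. For $j\ne0$, let $y_d=j$ with probability $|q(j)|/q_0$. With the remaining probability, let $y_d=0$.
2. Form the batch $\mathcal C(y)=\{s:\ s_d\in\{0,y_d\}\text{ for all }d\}$.
3. Run each $s\in\mathcal C(y)$ with $S$ fresh shots, and let $\hat f(s,\theta)$ be the mean outcome.
4. Compute $Q\sum_{s\in\mathcal C(y)}\operatorname{sgn}(q(s))\hat f(s,\theta)$.
5. Return the average $\hat L(\theta)$ of $M$ independent repetitions of Steps 1–4.

The gradient is estimated by the parameter-shift rule,

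$$[\hat g]_d=\tfrac12\Big(\hat L(\theta+\tfrac\pi2e_d)-\hat L(\theta-\tfrac\pi2e_d)\Big),$$

where $e_d$ is the $d$th unit vector. The same $M$ batches serve all $2D$ shifts.

### B. Properties of the Gradient Estimate

**Theorem 3.1.** *The estimates $\hat L$ and $\hat g$ are unbiased. In expectation, they use at most $N_c=1+MK$ distinct circuits, and $N_m=MSZ/Q$ shots per expectation value. They satisfy*

$$\operatorname{var}(\hat L)\le\frac{Z^2}{N_m}+\frac{vK}{N_c-1},$$

$$\mathbb E\|\hat g-\nabla L\|^2\le V:=D\left(\frac{Z^2}{2N_m}+\frac{vK}{N_c-1}\right).\tag{3}$$

*Proof:* See Appendix B. ∎

The coefficient $Z^2$ in (1) is replaced by $vK$, which approaches $(\sqrt Z-1)^2$ at weak noise. The weights in a batch still have total absolute value $Z$ on average, so the shot noise is unchanged. The expectation values in a batch, however, largely cancel. For large $Z$, a batch costs about $\sqrt Z$ circuits and has circuit-sampling variance at most about $\sqrt Z$.

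For the Pauli–Lindblad model used in experiments [18], no limit is needed.

**Corollary 3.1.** *Suppose that the noise in the circuit consists of factors $(1-\epsilon_i)\mathrm{id}+\epsilon_i\mathcal P_{j_i}$, with arbitrary $\epsilon_i\in(0,1/2)$. Apply Algorithm 1 with one coordinate per factor, so that $Z=\prod_i(1-2\epsilon_i)^{-1}$ and $Q=Z\prod_i(1-\epsilon_i)$. Then Theorem 3.1 holds with $v=Q-1$, and $vK\le(\sqrt Z-1)^2$.*

*Proof:* See Appendix B. ∎

### C. Convergence of SGD

The convergence theorem for QEM in [1] uses only unbiasedness and a variance bound, so (3) can be substituted into it. Its Polyak–Łojasiewicz condition, however, fails at the maximizers of any nonconstant loss. We therefore use a local assumption, based on the restricted secant inequality (see [19]), which our hard instances satisfy.

**Assumption 3.1.** The gradient $\nabla L$ is $\mathcal L$-Lipschitz. A known closed convex set $\Theta$ contains the initial point $\theta^0$ and a global minimizer. For some $\mu\in(0,\mathcal L]$ and every $\theta\in\Theta$,

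$$\nabla L(\theta)^{\mathsf T}(\theta-\bar\theta)\ge\mu\|\theta-\bar\theta\|^2,$$

where $\bar\theta$ is a global minimizer in $\Theta$ nearest to $\theta$.

**Theorem 3.2.** *Under Assumption 3.1, let $\theta^{t+1}$ be the projection of $\theta^t-\eta_t\hat g_t$ onto $\Theta$, where $\eta_t=2/(\mu(t+t_0))$ and $t_0=2\mathcal L^2/\mu^2$. With $\Delta_0=\|\theta^0-\bar\theta^0\|^2$,*

$$\mathbb E[L(\theta^T)]-L^*\le\frac{2\mathcal LV}{\mu^2T}+\frac{2\mathcal L^5\Delta_0}{\mu^4T^2}.\tag{4}$$

*In particular, as $\delta\to0$, expected error $\delta$ is reached with an expected total of $O(\mathcal LDvK/(\mu^2\delta))$ circuits and $O(\mathcal LD^2Z^2/(\mu^2\delta))$ shots.*

*Proof:* See Appendix C. ∎

## IV. Limits of Black-Box Error Mitigation

### A. Protocols and Local Noise

A protocol that knows every gate could compute $L$ without running any circuit, so some part of the PQC must be hidden. We hide only $V_D$.

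A *black-box protocol* repeatedly chooses $(s,\theta)$ and receives a measurement outcome of $H$ from the corresponding circuit. It may be randomized, adaptive, nonlinear and biased. It stops after a bounded, but arbitrarily large, number of steps. It has budget $(N_c,N_s)$ if, on every instance, it uses in expectation at most $N_c$ distinct patterns and $N_s$ shots in total. When $N_s=\infty$, it may request exact values of $f$.

Let $m=D$ if $\mathcal E$ acts trivially on some qubit, and let $m=1$ otherwise. For given $n$, $D$ and $\mathcal E$, we consider three minimax risks as functions of the budget:

- $\mathcal R_L$ is the mean squared error in estimating $L$ at a prescribed point.
- $\mathcal R_\nabla$ is the mean squared Euclidean error in estimating $\nabla L$ at a prescribed point.
- $\mathcal R_{\rm opt}$ is the excess loss $\mathbb E[L(\hat\theta)]-L^*$, over instances that satisfy Assumption 3.1 with $\mathcal L=m$, $\mu=m/4$ and $\Delta_0\le1/m$.

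The noise must also be restricted, since global depolarizing noise is undone by rescaling the output of one circuit. For $\kappa\ge1$, call $\mathcal E$ *$\kappa$-local* if

$$\sum_jp(j)\,2^{|j|/\kappa}\le2.$$

This holds if every error acts on at most $\kappa$ qubits. Independent noise on all qubits is $2$-local (Appendix A).

### B. A Finite-Size Lower Bound

Fix an integer $k\ge1$. The main case is $k=1$, and larger values serve larger budgets. Define

$$r=\lceil\kappa(6\lambda+k\log_2D)\rceil,\qquad \ell=r\ln(3nD),$$

and, for $i\ge1$,

$$K_i=\sum_{j\ge i}\binom{D-1}{j}\Big(\frac b{q_0}\Big)^j,\qquad \omega_i^2=\sum_{j\ge i}\frac{(3\epsilon\lambda)^j}{j!}.$$

**Theorem 4.1.** *Let $\mathcal E$ be $\kappa$-local, $D\ge2$ and $n\ge3\ell+1$. For $B\in(0,1)$, set $A=1+BK_1+\omega_1\sqrt{8\ell}+1/D$ and $Z'=Z^{1-1/D}$. At budget $(N_c,N_s)$, each of $\sqrt{\mathcal R_L}$, $\sqrt{\mathcal R_\nabla/m}$ and $2\pi\sqrt{\mathcal R_{\rm opt}}$ is at least the larger of*

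$$\Phi_c=\frac1A\left[\frac{K_k-D^{-k}}{\sqrt{\frac{N_c+1}{1-B^2}+\frac{\pi^2}{B^2}}}-\omega_k\right]-\frac2{D^k}$$

*and*

$$\Phi_s=\frac{1-2/D}{\sqrt{\frac{N_s}{Z'^2(1-B^2)}+\frac{\pi^2}{B^2}}}.$$

*Proof:* See Appendix D. ∎

The proof first prescribes the *noisy* expectation values, as slightly biased random signs, and then builds a PQC that produces them. Each circuit reveals at most one sign, however often it is measured. The noiseless loss amplifies the bias of the signs by about $K_k$.

### C. Optimality of Batch Sampling

In the *weak-noise regime*, $\lambda>0$ and $\kappa$ are fixed, $D\to\infty$ and $\epsilon=\lambda/D$. The channels are $\kappa$-local, and the number of qubits satisfies $n/\ln^2D\to\infty$ and $n\le D^{O(1)}$. Write $\Lambda_k=\sum_{j\ge k}\lambda^j/j!$.

**Theorem 4.2.** *In the weak-noise regime, let $N=N(D)\to\infty$.*

*(a) If $N=o(D)$, then*

$$N\,\mathcal R_L(N,\infty)\longrightarrow(e^\lambda-1)^2=\lim(\sqrt Z-1)^2.$$

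*If $N=o(D^k)$ for a fixed $k$, all limit points lie in $[\Lambda_k^2,(e^\lambda-1)^2]$.*

*(b) $N\,\mathcal R_L(\infty,N)\to e^{4\lambda}=\lim Z^2$.*

*(c) Suppose that one qubit is noiseless. Then (a) also holds for $\mathcal R_\nabla/D$. Moreover, if $N=o(D)$, all limit points of $N\,\mathcal R_{\rm opt}(N,\infty)/(e^\lambda-1)^2$ lie in $[1/(4\pi^2),32]$.*

*Proof:* See Appendix E. ∎

In terms of the noise level $\gamma=1-(1-\epsilon)^D$ of [1], the best possible replacement for $Z^2$ in (1) is therefore $(\gamma/(1-\gamma))^2$ in this limit. Part (c) shows that neither another optimizer nor the reuse of circuits across iterations can improve the circuit count of Theorem 3.2 by more than a constant factor on the stated class.

For $k\le\lambda$ we have $\Lambda_k\ge e^\lambda/2$, because a Poisson variable of integer mean $k$ has median $k$. Hence, for $\lambda\ge1$, batch sampling estimates the loss within a factor $4$ of the optimal risk for all growing budgets $N=o(D^{\lfloor\lambda\rfloor})$.

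The next result lets the number of faults grow.

**Theorem 4.3.** *Let $\mathcal E$ be $\kappa$-local, $D\ge100$ and $n\ge3\ell+1$, with $k=1$. Let $N^\star$ be the infimum of the budgets $N_c$ for which $\mathcal R_L(N_c,\infty)\le1/100$. Then*

$$\frac{\big((1+\epsilon)^{D-1}-1\big)^2}{9\ell\,e^{3\epsilon\lambda}}-4\ \le\ N^\star\ \le\ 1+K\lceil100v\rceil.$$

*Consequently, if $\epsilon$ and $\kappa$ are fixed and also $n\le D^{O(1)}$, then $N^\star=Z^{1+O(\epsilon)+o(1)}$ as $D\to\infty$.*

*Proof:* See Appendix E. ∎

## V. Example

Take $V_d=I$, $G_d=\mathsf Y_0$ and $H=\mathsf X_0$, with dephasing noise on qubit $1$ only. Every pattern that can be sampled has $f(s,\theta)=\sin(\sum_d\theta_d)$. Consider the gradient at $\theta=0$ with unlimited shots.

Independent sampling estimates each component by an average of variables $\pm Z$ of mean $1$. Its mean squared error is exactly $D(Z^2-1)/N_c$, so a sharper analysis of that sampler cannot substantially improve (1).

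In Algorithm 1, the signs in a batch sum to zero unless $y=0$, which has probability $1/Q$. The mean squared error is exactly $D(Q-1)/M$, which attains the bound with $v=Q-1$ in Corollary 3.1. At $Z=100$, the coefficient falls from $9999$ to at most $81$. By Corollary 3.1, the bound $81$ holds for every PQC with this noise.

## VI. Conclusions

At weak noise, QEM can be run with a circuit overhead of about $Z$ while keeping its shot overhead of $Z^2$. For local noise and black-box access, both overheads are optimal in the regimes stated above.

Three limitations remain. As in [1], the noise is a known Pauli channel, and circuits needed to learn it or to enforce it by twirling are not counted. The hard instances contain a complicated final gate, which the model allows, and we have not proved the same bound for circuits made only of noisy two-qubit gates. Finally, at fixed $\epsilon$ our exponents differ by $O(\epsilon)$.

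## Appendix A: Proof of Lemma 2.1

The inverse of $\nu$ has the convergent expansion

$$q=\sum_{i\ge0}\frac{(-\epsilon)^i}{(1-\epsilon)^{i+1}}\,p^{*i},\tag{5}$$

which gives $q_0+b\le1/(1-2\epsilon)$.

The Fourier coefficients of $\nu$ are positive and have average $\nu(0)=1-\epsilon$. The average of their reciprocals is $q_0$, so Jensen's inequality gives $q_0\ge1/(1-\epsilon)$. Since $\sum_jq(j)=1$, we also have $b\ge q_0-1$.

It follows that

$$\epsilon\le1-\frac1{q_0}\le\frac b{q_0}=\frac{q_0+b}{q_0}-1\le\frac\epsilon{1-2\epsilon}$$

and

$$\frac{1+\epsilon}{1-\epsilon}\le2q_0-1\le q_0+b\le\frac1{1-2\epsilon}.$$

The last chain gives $q_0\le(1-\epsilon)/(1-2\epsilon)$. Multiplying by $b\le\frac1{1-2\epsilon}-\frac1{1-\epsilon}$ gives the upper bound on $q_0b$. The lower bound follows from $q_0b\ge b/q_0$. ∎

We also verify that independent noise is $2$-local. Let qubit $i$ have error probability $\tau_i$, so that $\prod_i(1-\tau_i)=1-\epsilon$, and put $\alpha=\sqrt2-1$. Then

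$$\sum_j\nu(j)2^{|j|/2}=\prod_i(1+\alpha\tau_i)\le(1-\epsilon)^{-\alpha}\le1+\frac{\alpha\epsilon}{1-\epsilon}.$$

Therefore $\sum_jp(j)2^{|j|/2}\le1+\alpha/(1-\epsilon)<2$.

## Appendix B: Proofs of Theorem 3.1 and Corollary 3.1

*Mean and cost.* Step 1 is well defined because $b\le q_0$. A pattern $s$ belongs to $\mathcal C(y)$ with probability

$$\prod_{d:\,s_d\ne0}\frac{|q(s_d)|}{q_0}=\frac{|q(s)|}Q.$$

By (2), $\hat L$ is unbiased, and by the parameter-shift rule so is $\hat g$. Summing over $s$ gives $\mathbb E|\mathcal C(y)|=Z/Q=1+K$. All batches contain the zero pattern, which gives both resource counts.

*Shot noise.* Let $\sigma_s^2\le1$ be the variance of one shot of circuit $s$. The conditional variance of $\hat L$ given the batches has expectation

$$\frac{Q^2}{MS}\sum_s\frac{|q(s)|}Q\sigma_s^2=\frac{Z^2}{N_m}\sum_s\frac{|q(s)|}Z\sigma_s^2\le\frac{Z^2}{N_m}.$$

The middle expression is also the shot-noise term of independent sampling.

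*Circuit noise.* Regard $f=f(\cdot,\theta)$ as a vector indexed by $\mathbb P^D$. Given $y$, the mean of one batch estimate is $\langle w,f\rangle$, where $w=\bigotimes_dw_d$ and

$$w_d=q_0\delta_0+\zeta_d,\qquad \zeta_d=\mathbb 1\{y_d\ne0\}\,q_0\operatorname{sgn}(q(y_d))\,\delta_{y_d}.$$

We have $\mathbb Ew_d=q$ and $\operatorname{Cov}(w_d)\preceq\mathbb E[\zeta_d\zeta_d^{\mathsf T}]$. Hence

$$0\preceq\mathbb E[w_dw_d^{\mathsf T}]\preceq qq^{\mathsf T}+q_0\sum_{j\ne0}|q(j)|\,\delta_j\delta_j^{\mathsf T}.\tag{6}$$

The $w_d$ are independent, and inequalities between positive semidefinite matrices are preserved by tensor products. Expanding the tensor product of (6) gives

$$\mathbb E\langle w,f\rangle^2\le\sum_{J\subseteq\{1,\dots,D\}}\ \sum_{j\in(\mathbb P\setminus\{0\})^J}\Big(\prod_{d\in J}q_0|q(j_d)|\Big)f_{J,j}^2.$$

Here $f_{J,j}$ is obtained from $f$ by fixing $s_d=j_d$ for $d\in J$ and summing every other coordinate against $q$.

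Summing a coordinate against $q$ turns the corresponding operation into the ideal gate. Thus $f_{J,j}$ is the expected value of $H$ after a sequence of quantum channels, namely $\mathcal U_d$ for $d\notin J$ and $\mathcal E\circ\mathcal P_{j_d}\circ\mathcal U_d$ for $d\in J$. In particular, $|f_{J,j}|\le1$. The term $J=\emptyset$ equals $L(\theta)^2$, so

$$\operatorname{var}\langle w,f\rangle\le\sum_{J\ne\emptyset}(q_0b)^{|J|}=v.$$

Averaging $M=(N_c-1)/K$ batches and applying the law of total variance proves the bound for $\hat L$.

For a component of $\hat g$, apply the same argument to half the difference of the two shifted vectors $f$. Each contraction is again bounded by $1$. The two shifts use independent shots, so the shot term is at most $Z^2/(2N_m)$. Summing over components proves (3). ∎

For Corollary 3.1, factor $i$ has $q_0=(1-\epsilon_i)/(1-2\epsilon_i)$ and a single other coefficient $-b$, where $b=q_0-1$. The only random entry of $w_i$ has variance $q_0b-b^2=b$. Thus (6) holds with $b$ in place of $q_0|q(j)|$, and the same proof gives $v=Q-1$. Finally,

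$$vK=Z+1-Q-Z/Q\le Z+1-2\sqrt Z.\qquad∎$$

## Appendix C: Proof of Theorem 3.2

The argument is the standard one for decreasing step sizes. Let $\Delta_t=\mathbb E\|\theta^t-\bar\theta^t\|^2$. Projection onto $\Theta$ does not increase the distance to $\bar\theta^t$. The gradient vanishes at $\bar\theta^t$, so $\|\nabla L(\theta^t)\|\le\mathcal L\|\theta^t-\bar\theta^t\|$. Since $\eta_t\le\mu/\mathcal L^2$,

$$\Delta_{t+1}\le(1-2\eta_t\mu+\eta_t^2\mathcal L^2)\Delta_t+\eta_t^2V\le(1-\eta_t\mu)\Delta_t+\eta_t^2V.$$

With $u=t+t_0\ge2$, this implies

$$u(u-1)\Delta_{t+1}\le(u-1)(u-2)\Delta_t+4V/\mu^2.$$

Telescoping gives $T^2\Delta_T\le t_0^2\Delta_0+4VT/\mu^2$. Smoothness gives $\mathbb E[L(\theta^T)]-L^*\le\mathcal L\Delta_T/2$, which proves (4).

Now take $M=1$ and $S=\lceil QZ/v\rceil$. Then $V\le3Dv/2$, and $S\le2QZ/v$ because $QZ\ge1+v$. As $\delta\to0$, it suffices to take $T=O(\mathcal LDv/(\mu^2\delta))$. The expected costs are at most $1+KT$ circuits and $2DTSZ/Q$ shots. ∎

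## Appendix D: Proof of Theorem 4.1

In this appendix, $s$ and $t$ denote patterns on the first $D-1$ gates, and a full pattern is $(s,s_D)$. Put $|s|=\sum_d|s_d|$ and $Q'=q_0^{D-1}\ge1$, so that $Z'=Q'(1+K_1)$. If $m=D$, label a noiseless qubit as qubit $0$. By (5), the patterns in the support of $q$ then act trivially on it.

We use the following form of the van Trees inequality [17]. Let $\beta$ have density $B^{-1}\cos^2(\pi\beta/2B)$ on $[-B,B]$. Suppose that the data consist of a seed independent of $\beta$ and a finite-valued observation whose conditional probabilities are smooth and positive in $\beta$. If $I(\beta)$ is the Fisher information of the data, every estimator satisfies

$$\mathbb E(\hat\beta-\beta)^2\ge\big(\mathbb E\,I(\beta)+\pi^2/B^2\big)^{-1}.\tag{7}$$

### 1) Typical patterns

Let $\mathcal T=\{s:1\le|s|\le r,\ q(s)\ne0\}$. Then $|\mathcal T|+1\le(3nD)^r=e^\ell$.

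The norm $\|u\|_*=\sum_j|u(j)|2^{|j|/\kappa}$ is submultiplicative under convolution. Locality and (5) give $\|q\|_*\le1/(1-3\epsilon)\le2^{6\epsilon}$. Hence

$$\sum_{|s|>r}|q(s)|\le2^{6\lambda-r/\kappa}\le D^{-k}.\tag{8}$$

Let $\mathcal T_i$ consist of the patterns in $\mathcal T$ with at least $i$ nonzero coordinates. By (8),

$$K_k-D^{-k}\le\bar K:=\sum_{s\in\mathcal T_k}\frac{|q(s)|}{Q'}\le K_k.\tag{9}$$

Lemma 2.1 gives $\sum_{j\ne0}q(j)^2/q_0^2\le(b/q_0)^2\le3\epsilon^2$, and therefore

$$\sum_{s\in\mathcal T_i}\Big(\frac{q(s)}{Q'}\Big)^2\le\omega_i^2.\tag{10}$$

### 2) Recording patterns in a syndrome

Given Clifford unitaries $C_1,\dots,C_{D-1}$, define $h_0(s)\in\mathbb F_2$ and $h(s)\in\mathbb F_2^{n-1}$ by

$$\prod_{d<D}\big(C_d^\dagger P_{s_d}C_d\big)|0\rangle\ \propto\ |h_0(s),h(s)\rangle.$$

Both maps are linear. Write $\chi(s)=(-1)^{h_0(s)}$.

We claim that the $C_d$ can be chosen so that $h$ is injective on $\mathcal T\cup\{0\}$. Draw them independently and uniformly, on all qubits if $m=1$ and on qubits $1,\dots,n-1$ if $m=D$. Two distinct patterns $s,t$ in this set differ at some coordinate $d$. Up to sign, $C_d^\dagger P_{s_d+t_d}C_d$ is then a uniform nonidentity Pauli string on the qubits concerned. Conditioning on the other Cliffords gives

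$$\Pr[h(s)=h(t)]\le\max\Big\{\frac{2^{n+1}}{4^n-1},\frac{2^{n-1}}{4^{n-1}-1}\Big\}\le2^{2-n}.$$

The probability of any collision is at most $e^{2\ell}2^{1-n}\le(e^2/8)^\ell<1$. Fix a choice without collisions.

### 3) A PQC with prescribed noisy values

Let $(a,c)$ be $(1,0)$ or $(-\frac12,-\frac12)$. For a function $F:\mathbb F_2^{n-1}\to[-1,1]$, define

$$\Gamma(x)=\frac1{Q'}\sum_tq(t)\chi(t)F(x+h(t)).\tag{11}$$

Call $F$ *admissible* if $|\Gamma(x)|\le1$ for all $x$. In that case, choose single-qubit unitaries $W_x$ with

$$W_x^\dagger\mathsf ZW_x=a\Gamma(x)\mathsf X+\sqrt{1-a^2\Gamma(x)^2-c^2}\;\mathsf Y+c\mathsf Z,$$

and let $W=\sum_xW_x\otimes|x\rangle\langle x|$. With $C_0=I$, define

$$V_d=C_dC_{d-1}^\dagger\quad(d<D),\qquad V_D=WC_{D-1}^\dagger,\qquad H=\mathsf Z_0.$$

The generators, and an effective angle $\phi$, are chosen as follows.

- If $m=D$, take $G_d=\mathsf Y_0$ for all $d$, and put $\phi=\sum_d\theta_d$.
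- If $m=1$, take $G_d=I$ for $d<D$ and $G_D=C_{D-1}\mathsf Y_0C_{D-1}^\dagger$, and put $\phi=\theta_D$. A minus sign in $G_D$ is removed by replacing $C_{D-1}$ with $C_{D-1}\mathsf Z_0$, which changes neither $h$ nor $h_0$.

Only $V_D$ depends on $F$, and $\|\nabla\phi\|^2=m$.

With insertions $s$ and no noise, the state entering $W$ is $\exp(-i\phi_s\mathsf Y_0/2)|h_0(s),h(s)\rangle$, up to a phase. If $m=1$, then $\phi_s=\theta_D$. If $m=D$, then $\phi_s=\sum_d\pm\theta_d$, with signs determined by the insertions on the noiseless qubit. In both cases, adding a possible error pattern to $s$ leaves $\phi_s$ unchanged. The expected value of $H$ immediately after $W$ is

$$\chi(s)\big[a\Gamma(h(s))\sin\phi_s+c\cos\phi_s\big].\tag{12}$$

In particular, with $z=\Gamma(0)$,

$$L(\theta)=az\sin\phi+c\cos\phi.\tag{13}$$

The noise after the first $D-1$ gates convolves (12) with $\nu^{\otimes(D-1)}$. By (11), the function $\chi\cdot(\Gamma\circ h)$ is the convolution of $q^{\otimes(D-1)}$ with $\chi\cdot(F\circ h)/Q'$, so the two convolutions cancel. The last insertion and the last noise channel multiply the result by a known number in $[-1,1]$. We conclude that

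$$f((s,s_D),\theta)=\alpha F(h(s))+\alpha',\qquad|\alpha|\le\frac{|a|}{Q'},\quad|\alpha'|\le|c|,\tag{14}$$

where $\alpha$ and $\alpha'$ depend on $(s,s_D,\theta)$ but not on $F$.

Measurement outcomes are $\pm1$, so (14) determines their law. Its right side lies in $[-1,1]$ even when $F$ is not admissible. We use it to define the answers given to the protocol in that case too.

### 4) Reduction to estimating $z$

Take $(a,c)=(1,0)$. Then $L(\frac\pi2e_D)=z$ and $\nabla L(0)=z\nabla\phi$. A loss estimate is thus an estimate of $z$. A gradient estimate $\hat g$ gives $\hat z=\hat g^{\mathsf T}\nabla\phi/m$, with $(\hat z-z)^2\le\|\hat g-\nabla L(0)\|^2/m$.

For training, take $(a,c)=(-\frac12,-\frac12)$. Then (13) reads

$$L=-\tfrac12\sqrt{1+z^2}\,\cos(\phi-\phi^*),\qquad\phi^*=\arctan z\in[-\tfrac\pi4,\tfrac\pi4].$$

Its Hessian has norm at most $m$. Let $\Theta=\{\theta:|\phi|\le\pi/4\}$ and $\theta^0=0$. On $\Theta$, the angle $u=\phi-\phi^*$ satisfies $|u|\le\pi/2$ and $\|\theta-\bar\theta\|^2=u^2/m$. Also,

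$$\nabla L(\theta)^{\mathsf T}(\theta-\bar\theta)\ge\tfrac12u\sin u\ge u^2/\pi.$$

So Assumption 3.1 holds with $\mathcal L=m$, $\mu=m/4$ and $\Delta_0\le1/m$.

For an arbitrary output $\hat\theta$, let $u\in[0,\pi]$ be the distance on the circle between $\phi(\hat\theta)$ and $\phi^*$. Then $L(\hat\theta)-L^*\ge u^2/\pi^2$. Reduce $\phi(\hat\theta)$ to $(-\pi,\pi]$ and clip it to $[-\pi/4,\pi/4]$. This does not increase its distance from $\phi^*$. The tangent $\hat z$ of the clipped angle satisfies $|\hat z-z|\le2u$, and so

$$(\hat z-z)^2\le4\pi^2\big(L(\hat\theta)-L^*\big).$$

It therefore suffices to prove the following. If a protocol within the budget has $\mathbb E(\hat z-z)^2\le\rho$ for all admissible $F$, then $\sqrt\rho\ge\max\{\Phi_c,\Phi_s\}$. By clipping, we may assume $|\hat z|\le1$.

### 5) The circuit bound

We may assume $K_k>D^{-k}$, since otherwise $\Phi_c<0$. Draw $\beta$ as in (7). Given $\beta$, draw independent signs $\xi_s$ of mean $\beta$ for $s\in\mathcal T_k$. Set

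$$F(h(s))=\operatorname{sgn}(q(s))\chi(s)\,\xi_s/A\qquad(s\in\mathcal T_k),$$

and set $F=0$ elsewhere. By injectivity, $F$ is well defined and $F(0)=0$.

*Admissibility.* Split the sum for $A\Gamma(x)$ in (11) into three parts. The term $t=0$ has absolute value at most $1$. By (8), the terms with $|t|>r$ contribute at most $1/D$. Call the sum of the remaining terms, over $t\in\mathcal T$, $\Sigma(x)$.

The points $x+h(t)$ for $t\in\mathcal T$ are distinct. Given $\beta$, the variable $\Sigma(x)$ is therefore a weighted sum of independent signs. Its mean is at most $BK_1$ in absolute value, and its squared weights sum to at most $\omega_1^2$ by (10). Hoeffding's inequality gives

$$\Pr\big[|\Sigma(x)|>BK_1+\omega_1\sqrt{8\ell}\big]\le2e^{-4\ell}.$$

Moreover, $\Sigma(x)=0$ outside $h(\mathcal T)+h(\mathcal T)$, a set of at most $e^{2\ell}$ points. By a union bound and the definition of $A$,

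$$\Pr[F\text{ is not admissible}]\le2e^{-2\ell}.\tag{15}$$

*The target.* At $x=0$, the sum $\Sigma(0)=\sum_{s\in\mathcal T_k}|q(s)|\xi_s/Q'$ has conditional mean $\beta\bar K$ and conditional variance at most $\omega_k^2$. By (8), $|Az-\Sigma(0)|\le D^{-k}$.

Both $\hat z$ and $\beta\bar K/A$ lie in $[-1,1]$. Splitting according to admissibility, and using (15) with the triangle inequality in $L^2$, we get

$$\Big(\mathbb E\big(\hat z-\beta\bar K/A\big)^2\Big)^{1/2}\le\sqrt\rho+\frac{\omega_k+D^{-k}}A+\sqrt8\,e^{-\ell}\le\sqrt\rho+\frac{\omega_k}A+\frac2{D^k}.\tag{16}$$

The last step uses $r\ge k$.

*Information.* By (14), the protocol can be simulated by reading at most one new sign $\xi_s$ for each distinct pattern. An independent seed supplies both its random choices and its shot noise. By (15), the expected number of signs read is at most

$$N_c+2e^{-2\ell}|\mathcal T|\le N_c+1.$$

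Each new sign adds $\xi_s/(1+\beta\xi_s)$ to the score of the transcript. Given $\beta$ and the past, this increment has mean zero and variance $1/(1-\beta^2)$. The increments are thus orthogonal, and $\mathbb E\,I(\beta)\le(N_c+1)/(1-B^2)$.

Apply (7) to $\hat\beta=A\hat z/\bar K$. Together with (9) and (16), this gives $\sqrt\rho\ge\Phi_c$.

### 6) The shot bound

For $|\beta|\le B$, now set

$$F(h(s))=\frac{\beta\operatorname{sgn}(q(s))\chi(s)}{1+K_1}\qquad(s\in\mathcal T\cup\{0\}),$$

and set $F=0$ elsewhere. By (11), $|\Gamma|\le B$, so $F$ is admissible. By (8), $z=\vartheta\beta$ for a constant $\vartheta\ge1-2/D$.

By (14), $|\partial_\beta f|\le|a|/Z'$ and $|f|\le|a|B+|c|$. For both choices of $(a,c)$, the Fisher information of one shot is

$$\frac{(\partial_\beta f)^2}{1-f^2}\le\frac1{Z'^2(1-B^2)}.$$

Score increments are again orthogonal, so $I(\beta)\le N_s/(Z'^2(1-B^2))$. Applying (7) to $\hat z/\vartheta$ gives $\sqrt\rho\ge\Phi_s$. ∎

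## Appendix E: Proofs of Theorems 4.2 and 4.3

*Theorem 4.2, lower bounds.* Fix $k$ and $B$. In the weak-noise regime, $\ell=O(\ln^2D)$, so Theorem 4.1 applies for large $D$. Lemma 2.1 gives $K_i\to\Lambda_i$ and $Z'\to e^{2\lambda}$. Also $\omega_i=O(D^{-i/2})$, and hence $A\to1+B\Lambda_1$.

For $N_c=N=o(D^k)$ and for $N_s=N$, respectively,

$$\sqrt N\,\Phi_c\to\frac{\Lambda_k\sqrt{1-B^2}}{1+B\Lambda_1},\qquad\sqrt N\,\Phi_s\to e^{2\lambda}\sqrt{1-B^2}.$$

Letting $B\to0$ proves all the lower bounds, since $\Lambda_1=e^\lambda-1$.

*Theorem 4.2, upper bounds.* Theorem 3.1, with exact values and $M=\lfloor(N-1)/K\rfloor$, gives $\mathcal R_L\le v/M$ and $\mathcal R_\nabla\le Dv/M$. Independent sampling with one shot per circuit gives $\mathcal R_L(\infty,N)\le Z^2/\lfloor N\rfloor$.

For training with $m=D$, use one batch per iteration and $T=\lfloor(N-1)/K\rfloor$. Then $V=Dv$, and (4) gives $\mathcal R_{\rm opt}\le32v/T+512/T^2$. The claims follow from $K,v\to e^\lambda-1$. ∎

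*Theorem 4.3.* The upper bound is Theorem 3.1 with $M=\lceil100v\rceil$.

For the lower bound, $D\ge100$ gives $r\ge7$ and $\ell\ge7\ln300$. Hence $n\ge120$, and in turn $\ell>70$. Put $A_0=1+\omega_1\sqrt{8\ell}+1/D$. We claim that

$$N^\star\ge(K_1/A_0)^2-4.$$

This is trivial if $K_1<2A_0$. Otherwise take $B=A_0/K_1\le1/2$, so that $A=2A_0$. Whenever $N_c+1\le(K_1/A_0)^2$, Theorem 4.1 gives

$$\sqrt{\mathcal R_L}\ge\frac{0.995}{2\sqrt{4/3+\pi^2}}-\frac1{2\sqrt{8\ell}}-\frac2D>0.148-0.022-0.02>0.1.$$

This proves the claim.

Lemma 2.1 gives $K_1\ge(1+\epsilon)^{D-1}-1$, and the Cauchy–Schwarz inequality gives

$$A_0^2\le(1.01^2+8\ell)(1+\omega_1^2)\le9\ell\,e^{3\epsilon\lambda}.$$

The stated lower bound follows. Under the asymptotic assumptions of the theorem, both bounds have logarithm $2\lambda(1+O(\epsilon))+O(\ln D)$, while $\ln Z=2\lambda(1+O(\epsilon))$. ∎
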